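\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spn}{sp}

\title{Decentralised Learning With a Satisfiability Criterion:\\ A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the main theorem of Keval and Borkar on multi-agent Markov decision processes (MDPs). It states that their decentralised Q-learning scheme converges almost surely to a minimax policy, which keeps every agent's average cost within $\mathcal{O}(\epsilon)$ of a prescribed bound. We show that the theorem is false. In an example with three agents and one state, both variants of the scheme eventually miss a bound by a fixed amount, for all parameter values. We then prove the intended conclusion, under the same assumptions on the MDP, for a different algorithm, in which the agents test a policy before adopting it. The proof needs only a second moment bound and a monotonicity argument. It also covers $\epsilon=0$, where the bounds are met exactly, and costs that depend on the joint action.
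\end{abstract}

\section{Introduction}
This paper concerns $N$ agents who jointly control a Markov chain and who can talk only to their neighbours on a graph. Each agent has its own cost, whose long run average is to be kept below a given bound. In this section we describe the guarantee that has been claimed for this problem and the one that we can prove.

\subsection{The Claimed Guarantee}
Keval and Borkar \cite{KB} combine Q-learning with a gossip iteration whose weights favour the agent that is doing worst. Their Theorem~1 says that a certain minimax policy $\pi^{*,\epsilon}$ meets all the bounds up to $\mathcal{O}(\epsilon)$. Their main result, Theorem~2, says that the learned policy converges to $\pi^{*,\epsilon}$ almost surely.

\emph{The second statement is false, so it has no proof, simple or otherwise.} Theorem~\ref{thm:counter} gives a counterexample. The statement remains false if we read it as a claim about the greedy policy, with exploration removed, or as a claim about time averaged costs. Theorem~\ref{thm:weights} shows that no better rule for the weights can rescue it. These assertions refer to the November 2023 version of \cite{KB}. We know of no earlier counterexample or correction.

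\subsection{The Corrected Guarantee}
We keep the assumptions, the neighbour-to-neighbour communication and the conclusion, and we change the algorithm. The agents may generate candidate policies by Q-learning or by any other method, provided they sometimes pick one at random. They adopt a candidate only if it beats their current policy in a trial. Theorem~\ref{thm:main} shows that the current policy converges almost surely to $\pi^{*,\epsilon}$. The proof uses no limiting differential equations, replicator dynamics, stability criterion, saddle point or convergence theorem for Q-learning. The price is that the algorithm is episodic, and that its guarantee rests on random search and not on Q-learning.

\section{Overview of Related Algorithms}
The satisfiability criterion is motivated by Blackwell approachability \cite{Blackwell}; for a single controller see \cite{SB}. The ingredients of our algorithm are all known, and we list their sources here.
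\begin{itemize}
\item \textbf{Random search with noise} \cite{Gurin,Devroye}: The best point so far is compared with a random trial point, using more and more samples. Our acceptance test and the monotonicity argument behind Theorem~\ref{thm:main} are of this classical type.
\item \textbf{Safe experimentation} \cite{MYAS}: In a repeated team game, each player keeps a baseline action and replaces it after a successful experiment. For learning with individual thresholds in repeated games, see \cite{Perlaza}.
\item \textbf{Exploration phases} \cite{AY,YAY}: All agents freeze their policies over long stretches of time, so that each faces a stationary environment. In \cite{YAY} this leads to team optimal policies in discounted common interest games.
\item \textbf{Optimal equilibrium learning} \cite{KDS}: Agents in a discounted stochastic game sample policies at random, evaluate them in phases, and exchange short messages in order to optimise a welfare function. This is the closest algorithm to ours. For communication over networks, see \cite{KS}.
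\end{itemize}
It is also known that weighted sums of costs can miss Pareto optimal deterministic policies; see \cite{Roijers,Qiu}. Theorem~\ref{thm:weights} is an instance of this phenomenon.

\section{Problem Statement}\label{sec:problem}
The agents are the vertices of a connected undirected graph on $[N]$, $N\ge2$. The state space $S$ and the action space $A$ of each agent are finite. In state $X_t$, the agents take a joint action $a_t\in A^N$, agent $i$ pays $c^i(X_t,a_t)$, and the next state has law $p(\cdot|X_t,a_t)$. In the theorems of \cite{KB}, and in our counterexamples, $c^i$ depends on $a_t$ only through $a^i_t$. Agent $i$ observes the state and its own cost. It knows $N$, the time $t$ and its own bound $\beta^i$, and it can message its neighbours once per step.

Let $\Pi=\Pi^1\times\cdots\times\Pi^N$, where $\Pi^i$ is a non-empty compact set of stationary, possibly randomised, policies of agent $i$. The problem in \cite{KB} is posed for the finite set of all deterministic policies. The set of all randomised policies is another admissible choice. Write
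\[
g^i(\pi)=\lim_{n\to\infty}\frac1n\sum_{t<n}\mathbb{E}_\pi\, c^i(X_t,a_t).
\]
The assumptions are those of \cite{KB}.

\medskip
\noindent\textbf{Assumption 1}: The transition matrix $P_\pi$ is irreducible for every $\pi\in\Pi$.\\
\textbf{Assumption 2}: Some $\pi\in\Pi$ has $g^i(\pi)\le\beta^i$ for all $i$.
\medskip

Fix $0\le\epsilon<1/N$ and let $\Delta_N^\epsilon$ be the set of probability vectors with all entries at least $\epsilon$. For $x\in\mathbb{R}^N$ and $\pi\in\Pi$, put
\begin{equation}\label{eq:F}
F(x)=\max_{w\in\Delta_N^\epsilon}\sum_i w(i)x^i=\epsilon\sum_i x^i+(1-N\epsilon)\max_i x^i,
\qquad J(\pi)=F(g(\pi)-\beta).
\end{equation}
The function $F$ is $1$-Lipschitz for the Euclidean norm $\|\cdot\|$. Let $\Pi^{*,\epsilon}$ be the set of minimisers of $J$. The policy $\pi^{*,\epsilon}$ of \cite{KB} is defined as such a minimiser, and the goal is to converge to one.

\section{Preliminaries}
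In this section we derive two standard tools, and we record the scheme of \cite{KB} for use in Section~\ref{sec:counter}.

\subsection{The Poisson Equation}
\begin{lemma}\label{lem:poisson}
Under Assumption 1, $g$ is continuous on $\Pi$. There is a constant $K$ such that, for every $\pi\in\Pi$, agent $i$, initial state and $L\ge1$,
\[
\mathbb{E}_\pi\Big(\frac1L\sum_{t<L}c^i(X_t,a_t)-g^i(\pi)\Big)^2\le\frac KL .
\]
\end{lemma}
\begin{proof}
Fix $s_0\in S$. Let $\nu$ be the stationary distribution of $P_\pi$ and let $c_\pi(s)$ be agent $i$'s expected cost in state $s$, so that $g^i(\pi)=\nu c_\pi$. Consider the square linear system
\[
h-P_\pi h+h(s_0)\one=c_\pi .
\]
Multiplying by $\nu$ gives $h(s_0)=\nu c_\pi$. With right side zero, this forces $h(s_0)=0$ and $h=P_\pi h$, so $h$ is constant by irreducibility, and hence $h=0$. The system therefore has a unique solution. By Cramer's rule the solution is continuous in $\pi$, and so it is bounded on $\Pi$. In particular $g^i(\pi)=h(s_0)$ is continuous.

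The system says that $D_t=c^i(X_t,a_t)-g^i(\pi)+h(X_{t+1})-h(X_t)$ is a martingale difference sequence. The $D_t$ are thus orthogonal, and they are uniformly bounded. Hence
\[
\sum_{t<L}\big(c^i(X_t,a_t)-g^i(\pi)\big)=\sum_{t<L}D_t+h(X_0)-h(X_L)
\]
has second moment at most $KL$.
\end{proof}
It follows that $J$ is continuous and that $\Pi^{*,\epsilon}$ is non-empty.

\subsection{Gossip Algorithm}\label{sec:gossip}
Suppose that agent $i$ holds a number $x^i$. Let $W_{ij}=1/N$ for neighbours $i,j$, let $W_{ii}=1-\deg(i)/N$, and let all other entries be zero; see \cite{XB} for such averaging matrices. The matrix $W$ is symmetric, stochastic and irreducible, with a positive diagonal. Its eigenvalues on $\one^\perp$ therefore have modulus at most some $\lambda<1$.

After $k$ steps of averaging with its neighbours, agent $i$ knows $(W^kx)^i$ and can form the $i$th term of
\[
F_k(x):=\max_i\big\{N\epsilon\,(W^kx)^i+(1-N\epsilon)x^i\big\}.
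\]
For $N-1$ further steps, each agent passes on the largest term it has seen. All agents then hold exactly the same number $F_k(x)$. Since $(W^kx)^i$ is within $\lambda^k\|x\|$ of $\frac1N\sum_jx^j$,
\begin{equation}\label{eq:gossip}
|F_k(x)-F(x)|\le\lambda^k\|x\|.
\end{equation}

\subsection{The Keval--Borkar Scheme}\label{sec:KB}
Algorithm 2 of \cite{KB} updates a set $Y^i_n\subseteq S\times A$ of agent $i$'s table entries at time $n$. We take $Y^i_n=S\times A$. This choice satisfies the condition on update frequencies in \cite[Assumption 4]{KB}, because every entry has been updated $n$ times by time $n$. The recursions become
\begin{align}
Q^i_{n+1}(s,a)&=Q^i_n(s,a)+\gamma_1(n)\big[y^i_n(s,a)+\min_bQ^i_n(\xi^{s,a}_n,b)-Q^i_n(s_0,a_0)-Q^i_n(s,a)\big],\label{eq:Q}\\
z^i_{n+1}&=z^i_n+\gamma_2(n)\big[c^i(X_n,a^i_n)-z^i_n\big],\label{eq:z}\\
y^i_{n+1}(s,a)&=\sum_jp_n(j|i)\,y^j_n(s,a)+\gamma_3(n)\big[c^i(s,a)-y^i_n(s,a)\big].\label{eq:y}
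\end{align}
Here $\xi^{s,a}_n$ is a sampled next state and $(s_0,a_0)$ is a fixed pair. Each step size sequence is positive, tends to zero and has infinite sum. The stochastic matrix $p_n$ starts with uniform weights on each agent and its neighbours, and follows one of two rules.
\begin{itemize}
\item \textbf{Multiplicative weights}: Each row is reweighted, normalised, and mixed with the uniform row in a fixed proportion $\epsilon_w>0$. We need only the consequence that $p_n(j|i)\ge\epsilon_w/(1+\deg(i))$ for neighbours $i,j$.
\item \textbf{Metropolis--Hastings}: For neighbours $i,j$ and a fixed $T>0$,
\[
p_{n+1}(j|i)=\frac1{\deg(i)}\exp\Big(-\frac{\big((z^i_n-\beta^i)-(z^j_n-\beta^j)\big)^+}{T}\Big).
\]
The remaining mass is put on $i$.
\end{itemize}
With a fixed exploration probability, agent $i$ plays a uniformly random action. Otherwise it plays a \emph{greedy} action, that is, a minimiser of $Q^i_n(X_n,\cdot)$.

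\section{Intuition behind the Corrected Algorithm}
The scheme above tries to minimise $J$ indirectly, by looking for weights under which greedy play is optimal. Such weights need not exist. However, $J$ can be measured directly. If the agents hold a joint policy fixed for a while, each learns its own average cost, and gossip turns these numbers into a common estimate of $J$. The agents can then make the same decision about a candidate policy without ever seeing each other's actions.

We require a candidate to win by a margin that tends to zero, but more slowly than the measurement error. Because the margin dominates the error, every late change is a true improvement. Because the margin vanishes, the agents cannot stall above the minimum.

\section{Algorithm}
Agent $i$ stores a \emph{baseline} policy $\pi^i_k$ and a \emph{candidate} policy $\sigma^i_k$. Let $\mu^i$ be a probability measure on $\Pi^i$ with full support, such as the uniform distribution when $\Pi^i$ is finite. All random draws are independent across agents and independent of the past.

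\begin{algorithm}[ht]
\caption{Decentralised policy trials with a satisfiability criterion}\label{alg}
Select $\rho\in(0,1]$ and any $\pi_1\in\Pi$.\\
\textbf{For} rounds $k=1,2,3,\dots$, each agent $i$ does the following:
\begin{itemize}
\item \textbf{Propose.} With probability $\rho$, draw $\sigma^i_k$ from $\mu^i$. Otherwise choose $\sigma^i_k\in\Pi^i$ by any rule based on past observations, for example Q-learning.
\item \textbf{Evaluate.} Play $\sigma^i_k$ for $k^4$ steps, and let $\hat x^i_k$ be the average cost over these steps minus $\beta^i$. Then play $\pi^i_k$ for $k^5$ steps, and define $x^i_k$ in the same way.
\item \textbf{Gossip.} Play $\pi^i_k$ for $k+N-1$ more steps, while computing $F_k(\hat x_k)$ and $F_k(x_k)$ as in Section~\ref{sec:gossip}.
\item \textbf{Decide.} If $F_k(\hat x_k)<F_k(x_k)-1/k$, accept the candidate and set $\pi^i_{k+1}=\sigma^i_k$. Otherwise set $\pi^i_{k+1}=\pi^i_k$.
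\end{itemize}
\textbf{end For}
\end{algorithm}

\begin{remark}
Algorithm~\ref{alg} runs along a single trajectory, and each message consists of two numbers. The agents all accept or all reject in each round. The fraction of time spent on candidates tends to zero. Stability needs no argument, since $\hat x_k$ and $x_k$ are averages of bounded quantities.
\end{remark}

\section{Convergence of the Algorithm}

\subsection{A Technical Result on the Estimates}
Let $e_k=|F_k(\hat x_k)-J(\sigma_k)|+|F_k(x_k)-J(\pi_k)|$ be the total error in round $k$.
\begin{lemma}\label{lem:error}
Under Assumption 1, almost surely $x_k-(g(\pi_k)-\beta)\to0$ and $ke_k\to0$.
\end{lemma}
\begin{proof}
Put $d_k=\|\hat x_k-g(\sigma_k)+\beta\|+\|x_k-g(\pi_k)+\beta\|$. Given the history at the start of an evaluation block, the agents follow a fixed policy in $\Pi$ for at least $k^4$ steps. Lemma~\ref{lem:poisson} therefore gives $\mathbb{E}\,d_k^2\le4NK/k^4$. Hence $\mathbb{E}\sum_k(kd_k)^2<\infty$, and $kd_k\to0$ almost surely. By \eqref{eq:gossip} and the Lipschitz property of $F$, we have $e_k\le d_k+\mathcal{O}(\lambda^k)$.
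\end{proof}

\subsection{Approximate Optimality}
The following bound and its argument are those of \cite[Theorem 1]{KB}. We include the proof to show that no saddle point is needed.
\begin{theorem}\label{thm:approx}
Under Assumptions 1 and 2, every $\pi\in\Pi^{*,\epsilon}$ satisfies
\[
\max_i\big(g^i(\pi)-\beta^i\big)\le\delta(\epsilon):=\frac{\epsilon}{1-N\epsilon}\sum_i\big(\beta^i-\min c^i\big)=\mathcal{O}(\epsilon).
\]
\end{theorem}
\begin{proof}
Assumption 2 gives $J(\pi)\le0$. By \eqref{eq:F}, this means $(1-N\epsilon)\max_i(g^i(\pi)-\beta^i)\le\epsilon\sum_i(\beta^i-g^i(\pi))$. Now use $g^i(\pi)\ge\min c^i$.
\end{proof}

\subsection{Convergence}
\begin{theorem}\label{thm:main}
Let Assumptions 1 and 2 hold and let $0\le\epsilon<1/N$. Almost surely, Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(a)] The distance from $\pi_k$ to $\Pi^{*,\epsilon}$ tends to zero. In particular, $\pi_k\to\pi^{*,\epsilon}$ if the minimiser is unique.
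\item[(b)] If $\Pi$ is finite, then $\pi_k$ equals one fixed element of $\Pi^{*,\epsilon}$ for all large $k$, whether or not the minimiser is unique.
\item[(c)] The costs actually paid satisfy $\limsup_n\frac1n\sum_{t<n}c^i(X_t,a_t)\le\beta^i+\delta(\epsilon)$ for every $i$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $J^*=\min J$ and $\mu=\mu^1\otimes\cdots\otimes\mu^N$. For each integer $m\ge1$, the set $U_m=\{J<J^*+1/m\}$ is non-empty and open in $\Pi$. Consider the event that in round $k$ all agents draw at random and the result lies in $U_m$. These events are independent over $k$ and have probability $\rho^N\mu(U_m)>0$, so almost surely infinitely many occur. Thus $\liminf_kJ(\sigma_k)=J^*$.

By Lemma~\ref{lem:error}, $e_k<1/k$ for all large $k$. For such $k$, the acceptance rule gives
\begin{align*}
\sigma_k\text{ accepted}&\ \Longrightarrow\ J(\sigma_k)<J(\pi_k)-1/k+e_k<J(\pi_k),\\
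\sigma_k\text{ rejected}&\ \Longrightarrow\ J(\pi_k)\le J(\sigma_k)+1/k+e_k<J(\sigma_k)+2/k.
\end{align*}
So $J(\pi_k)$ is eventually non-increasing, and in both cases $J(\pi_{k+1})\le J(\sigma_k)+2/k$. Therefore $J(\pi_k)\to J^*$. Since $J$ is continuous and $\Pi$ is compact, (a) follows. Every late acceptance lowers $J$ strictly. For finite $\Pi$ this can happen only finitely often, which proves (b).

By (a), the continuity of $g$, Theorem~\ref{thm:approx} and Lemma~\ref{lem:error}, we have $\limsup_kx^i_k\le\delta(\epsilon)$. If time $n$ falls in round $m+1$, then
\[
n=\sum_{k\le m}k^5+\mathcal{O}(m^5),\qquad
\sum_{t<n}\big(c^i(X_t,a_t)-\beta^i\big)=\sum_{k\le m}k^5x^i_k+\mathcal{O}(m^5).
\]
Since $\sum_{k\le m}k^5\ge m^6/6$, dividing the second expression by the first gives (c).
\end{proof}

\begin{remark}
Taking $\epsilon=0$ meets the bounds exactly, because $\delta(0)=0$. We make no claim about speed. With uniform proposals alone, a given deterministic policy is first tried after $|A|^{N|S|}$ rounds on average.
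\end{remark}

\section{Counterexamples}\label{sec:counter}
In this section we show why the algorithm had to be changed. The first example refutes \cite[Theorem 2]{KB}. The second rules out any repair that ends with a deterministic policy minimising a weighted cost.

We use an elementary fact. Suppose that $\alpha_n>0$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, $b_n\to b$ and $\sum_n|r_n|<\infty$. Then
\begin{equation}\label{eq:avg}
v_{n+1}=(1-\alpha_n)v_n+\alpha_nb_n+r_n\quad\text{implies}\quad v_n\to b.
\end{equation}
Indeed, for large $m$ and $n>m$, unrolling the recursion gives
\[
|v_n-b|\le|v_m-b|\prod_{l=m}^{n-1}(1-\alpha_l)+\sup_{l\ge m}|b_l-b|+\sum_{l\ge m}|r_l|.
\]
Let $n\to\infty$ and then $m\to\infty$.

\subsection{3-Agent 1-state-3-action MDP}
Three agents communicate over a triangle. There is one state, which we drop from the notation. The bounds are $\beta^i=1/4$, and each agent's cost depends on its own action as follows:
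\[
\begin{array}{c|ccc}
 & a=1&a=2&a=3\\\hline
c^1(a)&0&4&1\\
c^2(a)&4&0&1\\
c^3(a)&1&1&0
\end{array}
\]
Assumption 1 is trivial. The joint action $(1,2,3)$ costs every agent zero, so Assumption 2 holds with strict inequalities. For every $\epsilon\in(0,1/3)$, the function $F$ is strictly increasing in each coordinate. Hence $\pi^{*,\epsilon}=(1,2,3)$ is the unique minimiser of $J$, even among randomised policies.

\begin{theorem}\label{thm:counter}
Run either variant of the scheme of Section~\ref{sec:KB} on this example, with any parameters, initial tables and tie-breaking rule. On every sample path, for all large $n$, every greedy joint action $\bar\pi_n$ satisfies
\[
\max_i\big(g^i(\bar\pi_n)-\beta^i\big)\ge3/4.
\]
In particular, the policy does not converge to $\pi^{*,\epsilon}$. Moreover, almost surely some agent $i$ has $\limsup_n\frac1n\sum_{t<n}c^i(a^i_t)\ge\beta^i+1/4$.
\end{theorem}
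\begin{proof}
We first show that the gossip iterates reach consensus. For large $n$, \eqref{eq:z} is a convex combination, so $z_n$ is bounded. Under either rule there is therefore an $\eta>0$ with $p_n(j|i)\ge\eta$ for all $n$ and all $i\ne j$. Write $\spn(x)=\max_ix^i-\min_ix^i$. Any two rows of $p_n$ both put mass at least $\eta$ on the remaining agent, so $\spn(p_nx)\le(1-\eta)\spn(x)$. Once $\gamma_3(n)\le\eta/2$, \eqref{eq:y} gives
\[
\spn(y_{n+1}(a))\le(1-\eta/2)\spn(y_n(a))+4\gamma_3(n).
\]
Hence $\spn(y_n(a))\to0$ for each action $a$.

Next, every agent has $c^i(1)+c^i(2)-2c^i(3)=2$. The vector $u_n=y_n(1)+y_n(2)-2y_n(3)$ thus obeys
\[
u_{n+1}=p_nu_n+\gamma_3(n)(2\cdot\one-u_n).
\]
For large $n$ this gives $\spn(u_{n+1})\le(1-\eta/2)\spn(u_n)$, so $\sum_n\spn(u_n)<\infty$. Apply \eqref{eq:avg} with $b_n=2$ and $r_n=(p_nu_n)^1-u^1_n$, for which $|r_n|\le\spn(u_n)$. We obtain $u^1_n\to2$.

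Now put
\[
H_n=\big[Q^1_n(1)-Q^1_n(3)\big]+\big[Q^2_n(2)-Q^2_n(3)\big].
\]
With one state, the minimum and the offset in \eqref{eq:Q} do not depend on $a$, so they cancel in each bracket. Thus $H_{n+1}=(1-\gamma_1(n))H_n+\gamma_1(n)b_n$, where by consensus
\[
b_n=y^1_n(1)-y^1_n(3)+y^2_n(2)-y^2_n(3)=u^1_n+o(1)\to2.
\]
By \eqref{eq:avg}, $H_n\to2$. Whenever $H_n>0$, there is an $i\in\{1,2\}$ for which action $i$ is not greedy for agent $i$. Every other action costs that agent at least $1$, which proves the first claim.

A uniformly random action costs that agent $5/3$ on average. So whenever $H_n>0$, the conditional mean of $c^1(a^1_n)+c^2(a^2_n)$ given the past is at least $1$. The strong law for bounded martingale differences gives $\liminf_n\frac1n\sum_{t<n}(c^1(a^1_t)+c^2(a^2_t))\ge1$ almost surely. One of the two averages then has upper limit at least $1/2$.
\end{proof}

\begin{remark}
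The proof in \cite{KB} takes the limit of the gossip iteration to be $\sum_jw(j)c^j(s,a^j)$, with each cost evaluated at its owner's action. But \eqref{eq:y} averages entries that carry the \emph{same} action label. For fixed weights it produces $\sum_jw(j)c^j(s,a)$, which is a different function.
\end{remark}

\subsection{2-Agent 2-state-3-action MDP}
Let $S=\{1,2\}$. The chain leaves state 2 with probability $1/3$, whatever the actions. It leaves state 1 with probability $1/9$, $1/3$ or $1$, according as agent 1 plays action 1, 2 or 3. Agent $i$ pays $8$ in state $i$ and nothing in the other state. Agent 1 pays an extra $2$ for playing action 2 in state 1. Let $\beta=(5,4)$ and let $\Pi$ be the set of deterministic policies.

\begin{theorem}\label{thm:weights}
This example satisfies Assumptions 1 and 2. For every probability vector $w$, every minimiser of $\sum_iw(i)g^i(\pi)$ over $\Pi$ exceeds one of the bounds by at least $1$.
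\end{theorem}
\begin{proof}
The chain is always irreducible, and only agent 1's action in state 1 matters. The three choices give state 1 the stationary probabilities $3/4$, $1/2$ and $1/4$. The corresponding cost vectors are $(6,2)$, $(5,4)$ and $(2,6)$. The second meets the bounds, and the other two miss by $1$ and $2$. However,
\[
\tfrac58(6,2)+\tfrac38(2,6)=(5,4)-(\tfrac12,\tfrac12).
\]
So for every $w$, the first or the third vector has a strictly smaller weighted cost than the second.
\end{proof}
The three values of $J$ are $1-3\epsilon$, $0$ and $2-5\epsilon$. For $\epsilon<1/3$ the minimax policies therefore use action 2, and they are optimal for no $w$. The saddle point on which the argument of \cite{KB} relies does not exist in this example.

\section{Conclusions}
We showed that the convergence theorem of \cite{KB} fails for both variants of its algorithm, and that minimising a weighted cost over deterministic policies cannot give its conclusion in general. Our counterexample uses synchronous updates, which the theorem allows; we have not analysed other update schedules. We then obtained the conclusion under the same two assumptions with an algorithm based on policy trials, by an elementary proof. It would be useful to identify classes of MDPs on which the original scheme does succeed, and proposal rules for which Algorithm~\ref{alg} has good finite time bounds.

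\end{document}
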